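# The Price of Self-Calibrated Behavior Consistency in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Two training runs produce similar Boltzmann policies if they share a temperature proportional to the disagreement between their $Q$-functions (Hussing et al., 2026). A real run cannot see the other run, so the QED algorithm substitutes the disagreement between its own critics. We ask what this substitution costs when it is statistically perfect, that is, when all critics of all runs are independent and identically distributed. The *price* of a rule is its worst-case loss in value, in units of the critic error. With $A$ actions, a shared temperature reaches cross-run divergence $\kappa$ at price $O(\log A/\sqrt\kappa)$. We prove that for a run with only its own $m$ critics, the logarithm of the optimal price is of order $1/\sqrt{m\kappa}+\log\log(2A)$. For two critics and two actions it is asymptotic to $\pi^2/(4\sqrt{2\kappa})$. With many actions no temperature schedule is optimal: among rules that output a Boltzmann policy, the logarithm of the best price is of order $\log(1+\sqrt{m\kappa A})/(m\kappa)$. The optimal order is attained by *temperature hedging*, which mixes Boltzmann policies over a window of temperatures.

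## 1 Introduction

Independent runs of a reinforcement learning (RL) algorithm often learn different behaviors. Hussing et al. (2026) proposed treating the divergence between the policies of two runs as an objective. They showed that it is bounded when both runs use a temperature proportional to $\|Q^{(1)}-Q^{(2)}\|_\infty$. Since this quantity involves both runs, their algorithm QED replaces it by the disagreement between two critics of a single run. The justification is that within-run disagreement resembles cross-run disagreement.

Suppose that the resemblance is exact. Each run still draws its *own* disagreement, and two draws typically differ by a constant factor. The temperature is then a new source of inconsistency, and multiplying it by a large constant does not reduce its relative fluctuation. This leads to our question: **can a run calibrate its own consistency from the disagreement of its critics, and at what cost in return?**

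It can, but the cost is exponential. The table gives the value that is lost, in units of the critic error, to reach divergence $\kappa$ with $m$ critics and $A$ actions when $m\kappa$ is small.

| Rule | Price |
|---|---|
| Temperature shared between runs | $O(\log A/\sqrt\kappa)$ |
| Best self-calibrated temperature | $\exp\Theta\big(\log(1+\sqrt{m\kappa A})/(m\kappa)\big)$ |
| Best self-calibrated rule of any kind | $\exp\Theta\big(1/\sqrt{m\kappa}+\log\log(2A)\big)$ |

**Our contributions are as follows.**

1. We show that a temperature proportional to a run's own disagreement leaves a constant divergence, whatever the constant of proportionality.
2. We determine the exponent of the best temperature rule, up to constant factors, for every number of critics and actions.
3. We introduce temperature hedging, which needs only a small-ball condition on the critics.
4. We prove that hedging has the optimal exponent among all rules, up to a constant factor, and we find the exact optimal constant for two actions.

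## 2 Preliminaries

We write $p$ for action distributions and reserve $\pi$ for the number. The norm $\|\cdot\|$ is the sup norm. The letters $c,C$ denote positive constants that may change between occurrences, and $\asymp$ denotes equality up to universal constant factors.

**Divergences.** We use the KL divergence and the squared Hellinger distance, normalized as $D_{\rm H}(p,p')=2\|\sqrt p-\sqrt{p'}\|_2^2$ so that the two agree to second order. For $a,b>0$ and $r=|\log(a/b)|$ we have $(a-b)\log(a/b)=(\sqrt a-\sqrt b)^2\,r\coth(r/4)$, and so

$$4(\sqrt a-\sqrt b)^2\le (a-b)\log(a/b)\le(4+r)(\sqrt a-\sqrt b)^2. \tag{1}$$

In particular, $D_{\rm H}$ is at most the symmetric KL divergence measured by Hussing et al.

**Boltzmann policies.** For $x\in\mathbb R^A$ let $B_\alpha(x)\propto e^{x/\alpha}$, extended to $\alpha\in\{0,\infty\}$ by limits. It satisfies

$$\max_a x(a)-\langle B_\alpha(x),x\rangle\le\alpha\log A. \tag{2}$$

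If $\|x-x'\|=\delta$, then $B_\alpha(x)\le e^{2\delta/\alpha}B_\alpha(x')$ coordinatewise. If $\alpha\le\alpha'$, then $B_\alpha(x)\le e^{(x-\max x)/\alpha'}\le A\,B_{\alpha'}(x)$. Hoeffding's lemma gives the first bound below, and these two facts give the second:

$$D_{\rm KL}(B_\alpha(x)\|B_\alpha(x'))\le\frac{\delta^2}{2\alpha^2},\qquad D_{\rm KL}(B_\alpha(x)\|B_{\alpha'}(x'))\le\log A+\frac{2\delta}{\alpha'}. \tag{3}$$

## 3 Self-calibrated behavior consistency

As in Theorem 4.1 of Hussing et al., we study policy improvement at one state. Section 5.1 returns to the whole MDP.

An *instance* consists of true action values $q\in\mathbb R^A$ and the law of a random critic $Q\in\mathbb R^A$. Its error is $\sigma=(\mathbb E\|Q-q\|^2)^{1/2}<\infty$. A run observes $m\ge2$ independent critics $Q_1,\dots,Q_m$, with average $\bar Q$. A *rule* is a measurable, possibly randomized map from these critics to an action distribution $p$. It is not told $\sigma$. Primes refer to a second, independent run.

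**Definition 3.1 (Price of consistency).** A rule is *$\kappa$-consistent in a divergence $D$, with price $R$,* on a class of instances if every instance in the class satisfies

$$\mathbb E\,D(p,p')\le\kappa\qquad\text{and}\qquad \max_a q(a)-\mathbb E\langle p,q\rangle\le R\sigma .$$

A *Gaussian instance* has $Q\sim\mathcal N(q,\Sigma)$ for some positive semidefinite $\Sigma$. For $A\ge2$, let $R^\star(m,\kappa,A)$ be the infimum of the prices of rules that are $\kappa$-consistent in $D_{\rm H}$ on Gaussian instances with at most $A$ actions. By (1), lower bounds for $D_{\rm H}$ also hold for KL.

Our upper bounds hold on a much larger class. Put $d=(\mathbb E\|Q_1-Q_2\|^2)^{1/2}\le2\sigma$, and call an instance *$K$-regular* if

$$\mathbb P(\|Q_1-Q_2\|<td)\le Kt\quad\text{for all }t>0 .$$

This allows bias, heavy tails and arbitrary dependence between actions. Every log-concave critic, and so every Gaussian one, is $K$-regular for a universal $K$. Indeed, let $X$ be a nonzero symmetric log-concave vector whose norm has median $M_X$. Then $\mathbb P(\|X\|\le tM_X)\le Ct$ (Latała, 1999) and $\mathbb E\|X\|^2\le CM_X^2$ (Borell, 1974).

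For comparison, suppose that two runs with one critic each could share the temperature $\|Q-Q'\|/\sqrt{2\kappa}$. By (2) and (3), they would be $\kappa$-consistent in KL with price $2+\sqrt{2/\kappa}\log A$. A run that knew $\sigma$ would get the same guarantee from the temperature $\sigma\sqrt{2/\kappa}$. Any larger price is due to self-calibration.

## 4 The limits of tuning a temperature

A *temperature rule* outputs $B_\alpha(z)$, where $\alpha\in[0,\infty]$ is any function of the critics and of private randomness. The vector $z$ is one of three fixed aggregates: the average critic, the first critic or, when $m=2$, the coordinatewise minimum. We begin with the proportional rule behind QED.

**Proposition 4.1 (A proportional temperature is inconsistent).** *Let $m=2$ and $\alpha=\operatorname{clip}(\|Q_1-Q_2\|/k,\alpha_{\min},\alpha_{\max})$, where $k>0$ and $\alpha_{\max}\ge4\alpha_{\min}>0$. There is a two-action Gaussian instance on which*

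$$\mathbb E D_{\rm H}(p,p')\ge c,\qquad \mathbb E D_{\rm KL}(p\|p')\ge c\log(\alpha_{\max}/\alpha_{\min}),$$

*with $c$ universal. The same holds if the norm is replaced by any expectile of $|Q_1(a)-Q_2(a)|$ over actions.*

*Proof Sketch* (Appendix A.2). Give both actions the same error. Every critic then knows the gap exactly, but the gap divided by the temperature is random. ∎

One can do better by letting the temperature depend on the gaps as well as on the disagreement. The next theorem shows how far this can go.

**Theorem 4.2 (The price of the best temperature).** *Let $R^{\rm temp}$ be defined like $R^\star$, with the infimum restricted to temperature rules. There is a universal $c_0>0$ such that, for all $m,A\ge2$ and $0<m\kappa\le c_0$,*

$$\log R^{\rm temp}(m,\kappa,A)\asymp\frac{\log(1+\sqrt{m\kappa A})}{m\kappa}.$$

The price is thus $\exp\Theta(\sqrt{A/(m\kappa)})$ when $A\le1/(m\kappa)$, and $A^{\Theta(1/(m\kappa))}$ when $A\ge(m\kappa)^{-2}$.

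*Proof Sketch* (Appendix A.3). Shrinking the noise by a factor $e$ can move a consistent policy only $O(\sqrt{m\kappa})$ in Hellinger distance. As the noise shrinks, a temperature rule must follow the curve $\alpha\mapsto B_\alpha(q)$ from the uniform policy to the greedy one. It falls behind wherever the curve moves faster than this limit, and the accumulated lag is the logarithm of the price. We construct values $q$ with a large lag. We then show that no curve has a larger one, up to constants, and build a rule that follows any curve within the speed limit. ∎

## 5 Behavioral consistency via temperature hedging

The Boltzmann curve can be long, although the simplex has bounded Hellinger diameter. A better rule should therefore leave the curve.

### 5.1 Mixing over temperatures

Summarize the disagreement by a geometric mean over $n=\lfloor m/2\rfloor$ disjoint pairs:

$$\hat d=\prod_{j=1}^n\|Q_{2j-1}-Q_{2j}\|^{1/n}.$$

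Fix $\omega\in(0,1]$ and $M\ge1$. Put $u_0=\omega^{-1}\arctan(2/\omega)$ and

$$\varphi(u)=\begin{cases}\cos(\omega u),&|u|\le u_0,\\ \cos(\omega u_0)\,e^{-2(|u|-u_0)},&|u|>u_0,\end{cases}\qquad w=\frac{\varphi^2}{\int\varphi^2}.$$

The *hedged policy* is

$$p=\int w(u)\,B_{\alpha(u)}(\bar Q)\,du,\qquad \alpha(u)=M\hat d\,e^{u+u_0}. \tag{4}$$

To act, the agent draws a fresh temperature for each decision and samples from the corresponding Boltzmann policy.

**Theorem 5.1 (KL control via temperature hedging).** *Let $0<m\kappa\le1$. There are $c,C>0$, depending only on $K$, with the following property. For $\omega=c\sqrt{m\kappa}$ and $M=C(m\kappa)^{-4}\log^5(2A)$, the rule (4) is $\kappa$-consistent in KL on all $K$-regular instances, with price at most*

$$\log^6(2A)\,\exp\big(C/\sqrt{m\kappa}\big).$$

*Proof Sketch* (Appendix A.4). The two runs mix over windows of log-temperatures that differ by the shift $\xi=\log(\hat d/\hat d')$. This shift costs about $\omega^2\xi^2$ in KL, regardless of the shape of the Boltzmann curve, and $\mathbb E\xi^2=O(1/m)$. The factor $M$ makes the difference between $\bar Q$ and $\bar Q'$ negligible. The loss is governed by the hot end of the window. ∎

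The guarantee extends to a finite MDP with discount $\gamma$. Let the critics be i.i.d. random $Q$-functions that are $K$-regular at each state, and apply (4) statewise. The expected KL divergence is then at most $\kappa$ at every state, and hence under the reference distribution of Hussing et al. The loss bound (12) in the proof holds for every realization of the critics. The performance difference lemma therefore gives $\mathbb E\|V^\star-V^p\|\le R\,\mathbb E\|Q-Q^\star\|/(1-\gamma)$, with $R$ the price above.

### 5.2 Optimality

**Theorem 5.2 (The price of self-calibration).** *There is a universal $c_0>0$ such that, for all $m,A\ge2$ and $0<m\kappa\le c_0$,*

$$\log R^\star(m,\kappa,A)\asymp\frac1{\sqrt{m\kappa}}+\log\log(2A).$$

*The same holds with KL in place of $D_{\rm H}$.*

*Proof Sketch* (Appendix A.5). A rule with price $R$ must prefer different actions at gaps $+1$ and $-1$ when the noise is well below $1/R$. We connect these instances by inflating the noise, flipping the gap, and deflating the noise. This path has Fisher length only $O(\sqrt m\log R)$, and a consistent policy moves along it at speed $O(\sqrt\kappa)$. ∎

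For fixed $A$, a price polynomial in $1/\kappa$ therefore requires on the order of $1/(\kappa\log^2(1/\kappa))$ critics, and that many suffice. With two actions we can identify the leading constant.

**Theorem 5.3 (The exact exponent for two actions).** *Fix $m\ge2$, and let $v_m^2$ be the variance of $\log\chi_{m-1}$. As $\kappa\to0$,*

$$\log R^\star(m,\kappa,2)=(1+o(1))\frac{\pi v_m}{2\sqrt\kappa}.$$

*For a double critic, $v_2^2=\pi^2/8$, so the exponent is asymptotic to $\pi^2/(4\sqrt{2\kappa})$.*

*Proof Sketch* (Appendix A.6). The vector $\sqrt p$ must turn through an angle $\pi/4$ while the log-disagreement crosses an interval of length about $\log R$. The log-disagreement has variance $v_m^2$, and turning at constant speed is optimal. ∎

The lower bounds in Theorems 5.2 and 5.3 persist if the runs share a random seed. Averaging the policy over the seed preserves the loss and, by joint convexity, does not increase the divergence.

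### 5.3 Limitations

The lower bounds are worst-case over an unknown error scale. If $\sigma$ is known within a moderate factor, a constant temperature loses only that factor relative to the benchmark of Section 3. Our results therefore do not contradict the empirical gains of QED. They also concern rules that see only $m$ critics, and a run that can cheaply resample its data has a larger effective $m$. We analyze one policy improvement step and do not model feedback through data collection. Outside Theorem 5.3, we have not optimized the constants.

## 6 Related work

**Consistency and replicability in RL.** The objective and the disagreement-scaled temperature are due to Hussing et al. (2026), whose guarantees use a shared temperature. Karbasi et al. (2023) obtain close policies from a softmax, and Hopkins et al. (2025) combine a softmax with correlated sampling. Both set the temperature from a known error bound. Bounding how quickly an output distribution can change with the instance is a standard route to replicability lower bounds (Impagliazzo et al., 2022). The exponential price here comes from moving along the noise scale.

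**Data-dependent noise in differential privacy.** Nissim et al. (2007) observed that a data-dependent noise scale must itself be stable. The closest antecedent of hedging is the work of Bun and Steinke (2019), who multiply additive noise by a log-normal variable to hide changes of scale. We borrow that idea. In our analysis a Gaussian kernel would give an exponent of order $1/(m\kappa)$. We obtain $1/\sqrt{m\kappa}$ from the squared cosine, which minimizes Fisher information on an interval (see Bickel, 1981). The integration by parts in Appendix A.5 is in the style of the fingerprinting argument of Steinke and Ullman (2017).

**Softmax optimality and unknown scales.** At a known scale, Epasto et al. (2020) show that the softmax has the optimal tradeoff between expected loss and smoothness in Rényi divergence. Theorems 4.2 and 5.2 show that it can be far from optimal when the scale is estimated. Costs of not knowing a scale also arise in testing (Dantzig, 1940) and in stochastic optimization (Carmon and Hinder, 2024). We know of no earlier bound on this cost for cross-run consistency.

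## 7 Conclusion

Within-run disagreement is an expensive substitute for cross-run disagreement even when the two have the same law. With a fixed number of critics, every rule pays exponentially in $1/\sqrt\kappa$. Committing to one temperature adds a strong dependence on the number of actions, which mixing over temperatures reduces to a polylogarithmic factor. Whether hedging helps inside a deep actor-critic loop remains an empirical question.

## A Proofs

Throughout, $\varepsilon=m\kappa$. The *distance* between two policies means $\|\sqrt p-\sqrt{p'}\|_2$. It dominates total variation and does not increase under marginalization.

### A.1 Two lemmas

The first lemma underlies the lower bounds. Write $f=\sqrt p$ and $F=\mathbb Ef$.

**Lemma A.1 (Speed limit).** *Let a rule be $\kappa$-consistent in $D_{\rm H}$ on Gaussian instances. Then $1-\|F\|_2^2=\mathbb E\|f-F\|_2^2\le\kappa/4$. On a family $Q=q_0+Xh$, with fixed vectors $q_0,h$ and $X\sim\mathcal N(\Delta,\tau^2)$,*

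$$\|\partial F/\partial\Delta\|_2\le\frac{\sqrt\varepsilon}{2\tau},\qquad\|\partial F/\partial\log\tau\|_2\le\sqrt{\varepsilon/2}.$$

*Proof.* Independence gives $\mathbb ED_{\rm H}(p,p')=4\,\mathbb E\|f-F\|_2^2$. Each derivative equals $\mathbb E[(f-F)S]$, where $S$ is the corresponding score of the $m$ observations. The scores have variances $m/\tau^2$ and $2m$. Apply Cauchy–Schwarz. ∎

The second lemma underlies the upper bounds. If $d=0$, the critics are deterministic and our rules output $B_0(\bar Q)$. The runs then agree and the loss is at most $2\sigma$. We may therefore assume $d>0$, so that $\hat d>0$ almost surely. Put

$$\xi=\log(\hat d/\hat d'),\qquad\delta=\|\bar Q-\bar Q'\|,\qquad\rho=\delta/(M\hat d).$$

**Lemma A.2 (Moments of the disagreement).** *On a $K$-regular instance, with $C$ depending only on $K$:*

1. *$\mathbb E\|\bar Q-q\|\le\sigma$ and $\mathbb E\hat d\le2\sigma$.*
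2. *$\mathbb E[\xi^2+|\xi|^3]\le C/m$.*
3. *If $T\ge1$ and $M\ge CT^4\log(2A)$, then $\mathbb E\min\{\rho^2,\rho^{1/4}\}\le1/(mT)$.*

*Proof.* Part 1 follows from the triangle and AM–GM inequalities. For the rest, rescale so that $d=1$, and let $Y=\|Q_1-Q_2\|$. Then $\mathbb P(Y<t)\le Kt$ and $\mathbb P(Y>t)\le t^{-2}$. Hence $\mathbb E\log^4Y\le C$ and $\mathbb EY^{-2/3}\le C_1$. Since $\xi$ is an average of $n$ independent centered terms with bounded fourth moments, $\mathbb E\xi^4\le C/n^2$. This gives part 2.

The vectors $Q_i-Q_i'$ are independent and symmetric. Condition on them up to sign. Each coordinate of $\bar Q-\bar Q'$ is then sub-Gaussian with variance proxy $m^{-2}\sum_i\|Q_i-Q_i'\|^2$, so $\mathbb E\delta^2\le C\log(2A)/m$. Minkowski's inequality also gives $\mathbb E\delta^2\le1$, and AM–GM gives $\mathbb E\hat d^{-2/3}\le C_1$. By Hölder's inequality,

$$\mathbb E\rho^{1/2}\le M^{-1/2}(\mathbb E\delta^2)^{1/4}(\mathbb E\hat d^{-2/3})^{3/4}\le1 .$$

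Define $\theta$ by $C_1\theta^{2/3}=(6T)^{-2}$. Markov's inequality for the product $\hat d^{-2n/3}$ gives $\mathbb P(\hat d<\theta)\le(6T)^{-2n}\le(2mT)^{-2}$, since $6^n\ge2m$. Splitting on this event,

$$\mathbb E\min\{\rho^2,\rho^{1/4}\}\le\frac{\mathbb E\delta^2}{M^2\theta^2}+\big(\mathbb E\rho^{1/2}\cdot\mathbb P(\hat d<\theta)\big)^{1/2}\le\frac{CT^6\log(2A)}{mM^2}+\frac1{2mT}.$$

This proves part 3. ∎

### A.2 Proof of Proposition 4.1

Let $\Delta=\sqrt{\alpha_{\min}\alpha_{\max}}$ and $r=\sqrt{\alpha_{\max}/\alpha_{\min}}\ge2$. Take $q=(\Delta,0)$ and $Q=q+(k\Delta/\sqrt2)X\,(1,1)$, with $X$ standard normal. Both coordinates of $|Q_1-Q_2|$ equal $k\Delta|Y|$ for a standard normal $Y$, so the norm and all expectiles coincide. For each of the three aggregates,

$$p(2)=\frac1{1+e^{1/U}},\qquad U=\operatorname{clip}(|Y|,1/r,r).$$

We have $p(2)\le1/(1+e^2)$ when $|Y|\le1/2$, and $p(2)\ge1/(1+e)$ when $|Y|\ge1$. Hence $\mathbb ED_{\rm H}\ge c$.

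Next, $D_{\rm KL}(p\|p')\ge p(2)\log(1/p'(2))-\log2\ge p(2)/U'-\log 2$. The right side has mean at least $c\log r-\log2$. Combining this with $\mathbb ED_{\rm KL}\ge\mathbb ED_{\rm H}\ge c$ gives the second claim. ∎

### A.3 Proof of Theorem 4.2

#### Lower bound

For $A<4$ the claim follows from the two-action bound in Appendix A.5. Assume $A\ge4$, and fix a $\kappa$-consistent temperature rule with price $R$.

*Step 1: typical temperatures.* Take at most $A/2$ base actions $b$, with gaps $g_b\ge0$ and $\min_b g_b=0$. Make two copies $(b,0)$ and $(b,1)$ of each, and let

$$q(b,i)=-g_b,\qquad Q(b,i)=-g_b+i\tau X,\qquad X\sim\mathcal N(0,1).$$

Then $\sigma=\tau$. The aggregate is $z(b,i)=-g_b+i\tau\zeta$, where $\zeta$ is the average, the first or the minimum of the $X$'s. In all three cases, both $\{\zeta<0\}$ and $\{\zeta\ge0.1/\sqrt m\}$ have probability at least $1/5$. The policy is a product: $b$ has law $r_\alpha=B_\alpha(-g)$, and $i=1$ has probability $1/(1+e^{-\tau\zeta/\alpha})$.

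Call an outcome *typical* if $\|f-F\|_2\le2\sqrt\kappa$ and $\langle r_\alpha,g\rangle\le16R\tau$. By Markov's inequality, this has probability at least $7/8$. So there is a typical outcome with $\zeta<0$, and another with $\zeta\ge0.1/\sqrt m$. Let $\alpha_\tau$ be the temperature in the latter.

The two outcomes give policies within $4\sqrt\kappa$ in total variation, so the latter gives $i=1$ probability at most $\frac12+4\sqrt\kappa$. For small $c_0$ this forces $\tau\zeta/\alpha_\tau\le20\sqrt\kappa$, and so $\alpha_\tau\ge\tau/(200\sqrt\varepsilon)$. Together with Lemma A.1, this shows that for every $\tau>0$,

$$\alpha_\tau\ge\tau,\qquad\langle r_{\alpha_\tau},g\rangle\le16R\tau,\qquad\big\|\sqrt{r_{\alpha_\tau}}-\sqrt{r_{\alpha_{\tau/e}}}\big\|_2\le4\sqrt\kappa+\sqrt{\varepsilon/2}\le4\sqrt\varepsilon. \tag{5}$$

*Step 2: the lag.* The function $\Lambda(\beta)=\log\sum_be^{-\beta g_b}$ has $\Lambda''(\beta)=\operatorname{Var}_{r_{1/\beta}}(g)$, and

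$$\log\big\langle\sqrt{r_{1/\beta}},\sqrt{r_{1/\beta'}}\big\rangle=\Lambda\Big(\frac{\beta+\beta'}2\Big)-\frac{\Lambda(\beta)+\Lambda(\beta')}2\le-\frac{(\beta-\beta')^2}8\min_{[\beta,\beta']}\Lambda''. \tag{6}$$

By convexity, the middle expression does not increase when $[\beta,\beta']$ is enlarged. So moving two temperatures apart does not decrease the distance between their policies.

Suppose that $a_0>\dots>a_N$ are temperatures whose consecutive policies are more than $4\sqrt\varepsilon$ apart, and put $\tau_k=a_0e^{-k}$. We claim that $\alpha_{\tau_k}\ge a_k$ for all $k$. The case $k=0$ is the first part of (5). If $\alpha_{\tau_k}\ge a_k$ but $\alpha_{\tau_{k+1}}<a_{k+1}$, the last part of (5) fails, which proves the claim. Since $\langle r_\alpha,g\rangle$ is nondecreasing in $\alpha$,

$$R\ge\frac{e^N\langle r_{a_N},g\rangle}{16a_0}. \tag{7}$$

*Step 3: a long curve.* Let $\eta=C_0\varepsilon$, with $C_0\ge4$ chosen below and $c_0$ small enough that $\eta\le1$. Define

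$$n_0=1,\qquad\mu_j=\lceil\eta n_{j-1}\rceil,\qquad n_j=n_{j-1}+\mu_j\le2n_{j-1}.$$

Let $J\ge1$ be the largest index with $n_J\le A/2$, so that $n_J>A/4$. Level $0$ has one base action with gap $0$. For $1\le j\le J$, level $j$ has $\mu_j$ base actions with gap $e^j$.

For $\alpha\in[e^{j-1},e^j]$, the partition function is at most $n_j(1+\sum_{i\ge1}2^{i-1}e^{-e^i})\le2n_j$. So level $j$ has mass at least $e^{-e}\mu_j/(2n_j)$, and the lower levels together have mass at least $1/(4e)$. The gaps of these two groups differ by at least $e^j/2$. Hence

$$\Lambda''\ge ce^{2j}\mu_j/n_j\quad\text{on }[e^{-j},e^{1-j}].$$

Divide this interval of inverse temperatures into $N_j=\lfloor c_1\sqrt{\mu_j/(n_j\varepsilon)}\rfloor$ equal parts. For a small universal $c_1$, (6) is at most $-9\varepsilon$ on each part. The squared distance across each part is then at least $2(1-e^{-9\varepsilon})>16\varepsilon$. Since $\mu_j/n_j\ge\eta/2$, choosing $C_0$ with $c_1\sqrt{C_0/2}\ge4$ ensures $N_j-1\ge\frac{c_1}2\sqrt{\mu_j/(n_j\varepsilon)}$.

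Apply (7) with $a_0=e^J$, $a_N=1$ and $N=\sum_jN_j$. As $\langle r_1,g\rangle\ge c$,

$$\log R\ge\frac{c_1}{2\sqrt\varepsilon}\sum_{j=1}^J\sqrt{\mu_j/n_j}-C .$$

Finally, $\mu_jn_j\le2n_{j-1}(1+\eta n_{j-1})$ and $n_J\ge2$, so

$$\sum_j\frac{\mu_j}{\sqrt{\mu_jn_j}}\ge\int_1^{n_J}\frac{dt}{\sqrt{2t(1+\eta t)}}\ge c\int_0^{n_J}\frac{dt}{\sqrt{t(1+\eta t)}}=\frac{2c}{\sqrt\eta}\operatorname{arsinh}\sqrt{\eta n_J}.$$

Since $\eta n_J\ge\varepsilon A$, this gives $\log R\ge c\,\varepsilon^{-1}\log(1+\sqrt{\varepsilon A})-C$. The first term absorbs $C$ when $c_0$ is small.

#### Upper bound

For $x\in\mathbb R^A$, let $p_u=B_{e^u}(x)$ and $v_x(u)=\|\partial_u\sqrt{p_u}\|_2$. Writing $H$ for entropy, differentiation gives

$$4v_x(u)^2=\operatorname{Var}_{p_u}(xe^{-u})=\partial_uH(p_u). \tag{8}$$

**Lemma A.3 (Excess length of a Boltzmann curve).** *For all $x$ and all $\nu\in(0,1]$,*

$$\int_{\mathbb R}(v_x(u)-\nu)_+\,du\le C\nu^{-1}\log(1+\nu\sqrt A).$$

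*Proof.* Order the actions by decreasing $x$, so that $p_u(b)\le1/b$. Let $N=\lceil\nu^{-2}\rceil$. Partition the actions into the singletons $b\le\min\{N,A\}$ and the $J=\max\{0,\lceil\log_2(A/N)\rceil\}$ dyadic blocks $(2^{j-1}N,2^jN]\cap[1,A]$. For a block $I$, let $P_I$ be its mass and $H_I$ the entropy of the conditional law on it.

The square root of a conditional law is a unit vector, so it is orthogonal to its derivative. Applying (8) within each block gives $v_x^2=s_1^2+s_2^2$, where

$$s_1^2=\sum_I(\partial_u\sqrt{P_I})^2,\qquad s_2^2=\frac14\sum_IP_I\,\partial_uH_I .$$

For $t\in(0,1)$, the equation $P_I=t$ reads $\sum_b(\mathbf 1\{b\in I\}-t)e^{\beta x(b)}=0$, with $\beta=e^{-u}$. The coefficients change sign at most twice. By Descartes' rule for exponential sums, $P_I$ is constant or takes each value at most twice. So $\sqrt{P_I}$ has total variation at most $2\sup\sqrt{P_I}$, and

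$$\int s_1\le\sum_{b\le\min\{N,A\}}\frac2{\sqrt b}+2J\le4\sqrt{\min\{N,A\}}+2J .$$

In a dyadic block, every action has probability at most $1/|I|$, and some action has conditional probability at least $e^{-H_I}$. Hence $P_I\le e^{H_I}/|I|$. As $H_I$ is nondecreasing and at most $\log|I|$, we get $\int P_I\,\partial_uH_I\le1$. Singletons contribute nothing to $s_2$, so $\int s_2^2\le J/4$.

Since $(v_x-\nu)_+\le s_1+s_2^2/\nu$, the integral is at most $4\sqrt{\min\{N,A\}}+3J/\nu$. If $A\le N$, then $J=0$ and $\nu\sqrt A\le\sqrt2$. If $A>N$, then $\nu\sqrt A>1$ and $J\le1+2\log_2(\nu\sqrt A)$. The bound follows in both cases. ∎

*The rule.* Let $\psi_x$ be an antiderivative of $\max\{1,v_x/\nu\}$. By Lemma A.3, $\int(\partial_u\psi_x-1)\le L$ for all $x$, where $L=C\nu^{-2}\log(1+\nu\sqrt A)\ge1$. By construction,

$$\|\sqrt{p_u}-\sqrt{p_{u'}}\|_2\le\nu\,|\psi_x(u)-\psi_x(u')| . \tag{9}$$

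Define $u(x,\ell)\in[\ell,\ell+L]$ by

$$\psi_x(u(x,\ell))=\frac1L\int_\ell^{\ell+L}\psi_x(t)\,dt. \tag{10}$$

The rule sets $x=\bar Q$ and $\ell=\log(M\hat d)$, and uses the temperature $e^{u(x,\ell)}$. We pass from $(x,\ell)$ to $(x',\ell')$ in two moves.

*Changing $x$.* Suppose $\rho\le1$. For $u\ge\ell$, the logits of $x$ and $x'$ differ by at most $\rho$, and the probabilities differ by a factor of at most $e^{2\rho}$. By (8), $v_{x'}\le e^\rho v_x+\rho/2$, and the same holds with $x$ and $x'$ exchanged. Hence $|\partial_u\psi_x-\partial_u\psi_{x'}|\le(3\rho/\nu)\,\partial_u\psi_x$.

Normalize both functions to vanish at $\ell$. On $[\ell,\ell+L]$ we have $\psi_x\le2L$, so they differ there by at most $6L\rho/\nu$. By (10),

$$|\psi_x(u(x,\ell))-\psi_x(u(x',\ell))|\le12L\rho/\nu .$$

By (9) and (3), this move changes the policy by a distance of at most $12L\rho+\rho/2\le13L\rho$. If $\rho>1$, the distance is trivially at most $13L$.

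*Changing $\ell$.* The right side of (10) is $2$-Lipschitz in $\ell$. By (9), this move changes the policy by a distance of at most $2\nu|\xi|$.

Altogether,

$$D_{\rm H}(p,p')\le16\nu^2\xi^2+676L^2\min\{\rho^2,1\}.$$

Take $\nu=c\sqrt\varepsilon$, and apply Lemma A.2 with $T=1352L^2/\varepsilon$ and $M=CT^4\log(2A)$. Then $\mathbb ED_{\rm H}\le\kappa$. By (2), the price is at most $2+2Me^L\log A$. Concavity of the logarithm gives $L\ge c\nu^{-1}\log(1+\sqrt A)$, so the logarithm of this price is $O(L)=O(\varepsilon^{-1}\log(1+\sqrt{\varepsilon A}))$. ∎

### A.4 Proof of Theorem 5.1

*The kernel.* The choice of $u_0\in(1,\pi/(2\omega))$ makes $\varphi$ continuously differentiable and $\log w$ $4$-Lipschitz. We have $\varphi''=-\omega^2\varphi$ inside $[-u_0,u_0]$ and $\varphi''=4\varphi$ outside. Integration by parts gives $\int(\varphi')^2\le\omega^2\int\varphi^2$. Hence $\int(\sqrt{w(u+t)}-\sqrt{w(u)})^2du\le\omega^2t^2$, and (1) gives

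$$D_{\rm KL}(w\,\|\,w(\cdot+t))\le4\omega^2(t^2+|t|^3). \tag{11}$$

Also $\int\varphi^2\ge\int_{-1}^1\cos^2u\,du\ge1$. Integrating the tails therefore gives $\int w(u)e^{2|u|}du\le2e^{2u_0}$. It follows that

$$\int we^{-2(u+u_0)}\le2,\qquad\int we^{-(u+u_0)}\le\sqrt2,\qquad\int we^{u+u_0}\le\sqrt2\,e^{\pi/\omega}.$$

*Consistency.* Let $b=\max\{0,\log\rho\}$. A change of variable in (4) gives

$$p'=\int w(u+\xi+b)\,B_{e^b\alpha(u)}(\bar Q')\,du ,$$

where $\alpha(u)$ belongs to the first run. By data processing and the chain rule,

$$D_{\rm KL}(p\|p')\le D_{\rm KL}(w\,\|\,w(\cdot+\xi+b))+\int w(u)\,D_{\rm KL}\big(B_{\alpha(u)}(\bar Q)\,\|\,B_{e^b\alpha(u)}(\bar Q')\big)\,du .$$

By (11) and the Lipschitz bound, the first term is at most $4\omega^2(\xi^2+|\xi|^3)+4b$. For the second term there are two cases.

- If $\rho\le1$, then $b=0$ and $\delta/\alpha(u)=\rho e^{-(u+u_0)}$. The first bound in (3) shows that the integral is at most $\rho^2$.
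- If $\rho>1$, then $\delta/(e^b\alpha(u))=e^{-(u+u_0)}$. The second bound in (3) shows that the integral is at most $\log A+3$. Moreover $4b\le16\rho^{1/4}$.

In both cases,

$$D_{\rm KL}(p\|p')\le4\omega^2(\xi^2+|\xi|^3)+(\log A+19)\min\{\rho^2,\rho^{1/4}\}.$$

Apply Lemma A.2 with $T=2(\log A+19)/\varepsilon$. For the stated $\omega$ and $M$, each term has mean at most $\kappa/2$.

*Loss.* By (2), every realization satisfies

$$\max_aq(a)-\langle p,q\rangle\le2\|\bar Q-q\|+\sqrt2\,Me^{\pi/\omega}\hat d\log A,\qquad\hat d\le\frac1n\sum_{i\le2n}\|Q_i-q\|. \tag{12}$$

The price is therefore at most $2+3Me^{\pi/\omega}\log A\le\log^6(2A)\,e^{C/\sqrt\varepsilon}$. ∎

### A.5 Proof of Theorem 5.2

The upper bound is Theorem 5.1. For the lower bound it suffices to obtain each of the two terms separately. Fix a rule that is $\kappa$-consistent in $D_{\rm H}$ with price $R$. We may assume $R\ge1$.

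*The term $1/\sqrt\varepsilon$.* Take two actions and $Q=(X,0)$, with $X\sim\mathcal N(\Delta,\tau^2)$, so that $\sigma=\tau$. Let $\tau_0=1/(16R)$. At $(\Delta,\tau)=(\pm1,\tau_0)$, the worse action has expected probability at most $1/16$. The first coordinate of $F$ therefore satisfies $F_1(1,\tau_0)\ge15/16$ and, by Jensen's inequality, $F_1(-1,\tau_0)\le1/4$. Integrate Lemma A.1 along the path

$$(1,\tau_0)\to(1,1)\to(-1,1)\to(-1,\tau_0).$$

This gives $11/16\le\sqrt{2\varepsilon}\log(16R)+\sqrt\varepsilon$. Hence $\log R\ge c/\sqrt\varepsilon$ when $c_0$ is small.

*The term $\log\log(2A)$.* We may assume $A\ge18$, since otherwise the first term dominates. Take $Q\sim\mathcal N(q,I_A)$, so that $\sigma\le C\sqrt{\log A}$. The score for $q_a$ has variance $m$, so $|\partial F_a/\partial q_a|\le\sqrt{m\operatorname{Var}f_a}$. By Cauchy–Schwarz,

$$\sum_a\frac{\partial (F_a^2)}{\partial q_a}\le2\sqrt m\,\|F\|_2\sqrt{\kappa/4}\le\sqrt\varepsilon .$$

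Draw the $q_a$ independently from the density $\frac\lambda2e^{-\lambda|t|}$, with $\lambda=4\sqrt\varepsilon$. Integration by parts gives $\mathbb E\sum_a\operatorname{sign}(q_a)F_a^2\le1/4$. We also have $\sum_aF_a^2\ge3/4$ and $F_a^2\le\mathbb E[p(a)\mid q]$. So an action with negative value is played with probability at least $1/4$.

On the other hand, $\max_aq_a\ge(\log A)/(2\lambda)$ except with probability at most $e^{-\sqrt A/2}\le1/8$. The average loss is thus at least $(\log A)/(16\lambda)$. Hence $R\ge c\sqrt{\log A/\varepsilon}$, which gives the second term. ∎

### A.6 Proof of Theorem 5.3

Constants may now depend on $m$. Let $X_i=Q_i(1)-Q_i(2)\sim\mathcal N(\Delta,\tau^2)$, where $\tau\le2\sigma$. Let $x$ be the average of the $X_i$, and put $y^2=\sum_i(X_i-x)^2$. Then $y=\tau e^W$, where $W\sim\log\chi_{m-1}$ is independent of $x$.

#### Upper bound

If $y=0$, output $B_0(\bar Q)$. Otherwise put $p(1)=\sin^2\theta$, where for a large parameter $L$,

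$$\theta=\frac\pi4+\frac\pi4\operatorname{sign}(x)\operatorname{clip}\Big(\frac{\log(|x|/y)-\sqrt L}{L},0,1\Big).$$

Then $D_{\rm H}(p,p')\le2(\theta-\theta')^2$. The case $\tau=0$ is trivial, so let $\tau>0$ and $\lambda=e^{\sqrt L/4}$.

Suppose $|\Delta|\le\lambda^2\tau$. The event $\theta\ne\pi/4$ requires $y<|x|\lambda^{-4}$. It has probability $O(\lambda^{-2})$, because $\chi_{m-1}$ has a bounded density.

Suppose $|\Delta|>\lambda^2\tau$. By Chebyshev's inequality, both $x$ and $x'$ are within $|\Delta|/\lambda$ of $\Delta$, except with probability $O(\lambda^{-2})$. When they are, $|\theta-\theta'|\le\frac\pi{4L}(|W-W'|+O(1/\lambda))$.

So, uniformly over instances,

$$\mathbb ED_{\rm H}\le2\Big(\frac\pi{4L}\Big)^2\big(2v_m^2+O(1/\lambda)\big)+O(\lambda^{-2})=(1+o(1))\frac{\pi^2v_m^2}{4L^2}.$$

This is at most $\kappa$ for some $L=(1+o(1))\pi v_m/(2\sqrt\kappa)$. The worse action has positive probability only if $|\Delta|\le|x-\Delta|+ye^{L+\sqrt L}$. The loss is at most the mean of this right side, which is $O(\sigma e^{L+\sqrt L})$.

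#### Lower bound

Use the instances $Q=(X,0)$, and fix a $\kappa$-consistent rule with price $R\ge1$. The pair $(x,y)$ is sufficient. Replacing $p$ by $\mathbb E[p\mid x,y]$ preserves the loss and, by joint convexity, does not increase $\mathbb ED_{\rm H}$. So we may write $f=f(x,y)$. All $o(1)$ terms below are uniform over rules.

*Step 1: a curve in Hilbert space.* Let $\mathcal H=L^2(\mathcal N(0,1);\mathbb R^2)$, and let $g(t)=f(\cdot,e^t)$, a unit vector of $\mathcal H$. For $\tau=e^t\le1$, draw $\Delta\sim\mathcal N(0,1-\tau^2/m)$, so that $x\sim\mathcal N(0,1)$. For each $\Delta$, the expected conditional variance of $f$ given $x$ is at most its total variance, which is at most $\kappa/4$. Averaging over $\Delta$ gives

$$\mathbb E\|g(t+W)-g(t+W')\|_{\mathcal H}^2\le\kappa/2\qquad(t\le0). \tag{13}$$

Put $G(t)=\mathbb E\,g(t+W)$. For $t\le0$, (13) gives $\|G(t)\|_{\mathcal H}^2\ge1-\kappa/4$. The location family $t+W$ has Fisher information $2(m-1)$, so the argument of Lemma A.1 gives $\|\partial_tG(t)\|_{\mathcal H}=O(\sqrt\kappa)$ there.

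Let $T_1=\log(1/\kappa)$. For $t\le-T_1$, Jensen's inequality and (13) give

$$\mathbb E\|G(t+W)-G(t+W')\|_{\mathcal H}^2\le\kappa/2+4\,\mathbb P(W>T_1)=(1+o(1))\,\kappa/2. \tag{14}$$

Let $\Theta(t)$ be the angle in $\mathcal H$ between $G(t)$ and the greedy function $g_\star(x)=(\mathbf 1\{x>0\},\mathbf 1\{x\le0\})$. Fix $b>0$. For $t,t'\le0$ with $|t-t'|\le2b$, the vectors $G(t)$ and $G(t')$ have norm $1-o(1)$ and are $o(1)$ apart. The triangle inequality for angles gives

$$|\Theta(t)-\Theta(t')|\le(1+o(1))\,\|G(t)-G(t')\|_{\mathcal H}=O(b\sqrt\kappa). \tag{15}$$

*Step 2: the endpoints.* Lemma A.1 at $\tau=1$ gives $\mathbb E\|f-F(\Delta,1)\|_2^2\le\kappa/4$ and $\|F(\Delta,1)-F(0,1)\|_2\le|\Delta|\sqrt{m\kappa}/2$. So $G(0)$ is within $O(\sqrt\kappa)$ of the constant function $F(0,1)$. That function has inner product at most $1/\sqrt2$ with $g_\star$. Since $T_1\sqrt\kappa\to0$,

$$\Theta(-T_1)\ge\pi/4-o(1).$$

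Let $T_2=T_1+\log R$. At $\tau=e^{-T_2}=\kappa/R$, the worse action is played with probability at most $\min\{1,\kappa/|\Delta|\}$, whose prior mean is $o(1)$. Also $x$ and $\Delta$ have the same sign with probability $1-o(1)$. Since $\sqrt p\ge p$, we get $\langle G(-T_2),g_\star\rangle_{\mathcal H}\ge1-o(1)$, and so

$$\Theta(-T_2)=o(1).$$

*Step 3: constant speed is optimal.* Let $E_b=\{|W|,|W'|\le b\}$ and $V_b=\mathbb E[(W-W')^2\mathbf 1_{E_b}]$. Take $\kappa$ small enough that $T_1\ge b$. We have the identity

$$\int_{-T_2}^{-T_1}\big(\Theta(t+W)-\Theta(t+W')\big)\,dt=\int_{W'}^{W}\big(\Theta(r-T_1)-\Theta(r-T_2)\big)\,dr .$$

On $E_b$, Step 2 and (15) show that the integrand on the right is at least $\pi/4-o(1)$. Multiply by $(W-W')\mathbf 1_{E_b}$ and take expectations. Bounding the left side by Cauchy–Schwarz, (15) and (14) gives

$$\Big(\frac\pi4-o(1)\Big)V_b\le(1+o(1))\sqrt{V_b\,\kappa/2}\;\log R .$$

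Hence $\liminf_{\kappa\to0}\sqrt\kappa\log R^\star\ge\frac\pi4\sqrt{2V_b}$. As $b\to\infty$ we have $V_b\to2v_m^2$, and the right side tends to $\pi v_m/2$. ∎
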